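\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cn}{\mathsf{C}}
\newcommand{\Sn}{\mathsf{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Polylogarithmic Simulation and Unbiased Score Estimation for the Two-Dimensional Navier--Stokes Equations with Power-Law Noise}
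\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simulation and inference for the periodic incompressible Navier--Stokes equations, observed with error at finitely many points of space-time. The noise is additive, Gaussian and white in time. It acts on every Fourier mode with a power-law spectrum, and any exponent that gives a continuous velocity is allowed. Cost is counted in real arithmetic, with the covariance function of the linear Stokes equation and its viscosity derivative available at unit cost.
In two dimensions, we prove that the velocity at the observation points can be sampled to total variation error $\varepsilon$ at an expected cost polynomial in $\log(1/\varepsilon)$, the time horizon, the inverse viscosity and the number of points.
For positive, bounded observation densities that are regular in the parameter, we then construct an estimator of the score with no bias from discretization in time or space. The estimator and its cost both have finite moments of all orders, although the cost bound can grow exponentially with the number of observations. The viscosity and the noise amplitude may be among the unknown parameters.
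In three or more dimensions, the sampling result holds up to the probability that a H\"older norm of the velocity exceeds a threshold, at a cost that is also polynomial in the threshold.
\end{abstract}
\noindent\textbf{\small Keywords}{\small: Stochastic Navier--Stokes equations, unbiased estimation, score function, coupling, rejection sampling.}

\section{Introduction}\label{sec:intro}
Let $u$ be the velocity field on the torus $\T^d=(\R/\Z)^d$, $d\geq2$, that solves
\begin{equation}\label{eq:ns}
du=\big(\nu\Delta u-\Pi\dv(u\otimes u)+f\big)dt+\sigma(-\Delta)^{-\gamma/2}dW_t,\qquad u(0)=u_0,
\end{equation}
for $t\in[0,T]$. Here $\Pi$ is the Leray projection onto the space $\mathsf{H}$ of square-integrable, divergence-free fields of mean zero, and $W$ is a cylindrical Wiener process on $\mathsf{H}$. We assume that
\[
H=\gamma+1-d/2>0,
\]
which is the condition for the linear part of \eqref{eq:ns} to have point values. The data $y$ are noisy measurements of $U=(u(z_1),\dots,u(z_P))$, where $z_1,\dots,z_P$ are distinct points of $(0,T]\times\T^d$. The viscosity $\nu$, the amplitude $\sigma$, the force $f$ and the observation density $g$ may depend on a parameter $\theta\in\Theta\subseteq\R^{d_\theta}$. The likelihood and the score are
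\begin{equation}\label{eq:score}
p_\theta(y)=\E_\theta[g_\theta(y|U)],\qquad S(\theta)=\nabla_\theta\log p_\theta(y).
\end{equation}
Models of this kind are standard in data assimilation \citep{llopis}. Stochastic gradient methods for $\theta$ call for an unbiased estimator of $S(\theta)$, and averages of such estimators converge at the Monte Carlo rate in the computing budget when their variance and expected cost are finite.

For partially observed diffusions in finite dimensions, \citet{hhj} constructed an unbiased score estimator with finite variance. They express the score through Girsanov's theorem, couple successive Euler discretizations, and randomize the level as in \citet{mcleish} and \citet{rheeglynn}. As they point out, their levels become expensive too quickly for the expected cost to be finite as well. Their approach was developed further by \citet{awadelkarim} and \citet{alvarez}. Still in finite dimensions, discretization can now be avoided: \citet{blanchet26} simulate uniformly elliptic diffusions exactly at finite expected cost, and \citet{chen26} obtain costs polylogarithmic in the accuracy for Langevin diffusions by rejection sampling on path space.

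These constructions do not apply to \eqref{eq:ns}. The parametrix expansion used by \citet{blanchet26} concerns transition densities on a finite-dimensional space. A Girsanov transformation to the linear equation would require the quadratic term to have $\gamma$ square-integrable derivatives, which is more than the velocity itself has. For discretizations, the error bounds known to us are algebraic in the cost, with orders limited by the roughness of the noise. See \citet{carelli} and \citet{breit} for the Navier--Stokes equations, and \citet{anzeletti} and \citet{zhang26} for recent results on related equations. We are not aware of an earlier sampler for \eqref{eq:ns} with polylogarithmic cost, or of an unbiased estimator of its score with finite variance and finite expected cost.

We keep the randomized sum of \citet{hhj} and replace the hierarchy of discretizations. Our level $l$ has a cost polynomial in $l$. When $d=2$, it can be coupled with the solution so that its output is \emph{equal} to $U$ outside an event whose probability decays as a stretched exponential in $l$. This gives a sampler for $U$ whose cost is polylogarithmic in the total variation error (Theorem~\ref{thm:2d}). Under regularity conditions on the parametrization and on $g$, it also gives an unbiased score estimator whose value and cost have all moments (Theorem~\ref{thm:score}). When $d\geq3$, the sampling error contains in addition the probability that the velocity becomes large (Theorem~\ref{thm:main}). Throughout, $u_0$ and $f$ are trigonometric polynomials, and cost refers to the real-number model of Section~\ref{sec:analysis}.

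The construction is as follows. We expand the contribution of the quadratic term in compactly supported space-time bumps, arranged so that each coefficient depends only on the velocity before its bump starts. The noise contains an independent Gaussian multiple of every bump. At fine scales this Gaussian variable is much larger than the coefficient, so their sum can be sampled exactly, and usually without any information on the coefficient. When information is needed, a few earlier point values of the velocity suffice. The resulting recursion is subcritical at fine scales, while the coarse bumps are few and each is computed once.

Several ingredients come from earlier work. Absorbing a drift into noise that acts later is the idea of the time-shifted Girsanov method of \citet{ms05} and \citet{mrs22}. Our Gaussian sampler uses the Poisson coin of \citet{bpr06}, and is an instance of first-order rejection sampling \citep[Section~2.2 and the references there]{chen26}. A backward search followed by a forward evaluation is the scheme of \citet{ffg02}; see also \citet{anand}. The spatial expansion is a spline quasi-interpolation series \citep{chui,dung}. What is new is the causal decomposition of \eqref{eq:ns}, pressure included, that makes the search subcritical, together with the resulting complexity bounds.

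Section~\ref{sec:rep} constructs the hierarchy and Section~\ref{sec:est} gives the algorithms. The theorems are stated in Section~\ref{sec:analysis}, followed by applications in Section~\ref{sec:app} and limitations in Section~\ref{sec:lim}. All proofs are in the appendix.

\section{Representations of the velocity}\label{sec:rep}

\subsection{Expansion of the nonlinear term}\label{sec:nonlin}
Let $Z$ solve \eqref{eq:ns} without the quadratic term. It is a Gaussian field with an explicit mean $\mu$. Writing $\lambda_\kappa=4\pi^2|\kappa|^2$, its covariance at $z=(t,x)$ and $z'=(t',x')$ is
\begin{equation}\label{eq:R}
R(z,z')=\sigma^2\sum_{\kappa\in\Z^d\setminus\{0\}}\frac{e^{-\nu\lambda_\kappa|t-t'|}-e^{-\nu\lambda_\kappa(t+t')}}{2\nu\lambda_\kappa^{\gamma+1}}\Big(I_d-\frac{\kappa\kappa^*}{|\kappa|^2}\Big)\cos\big(2\pi\kappa\cdot(x-x')\big).
\end{equation}
A solution of \eqref{eq:ns} is a continuous field that satisfies
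\begin{equation}\label{eq:mild}
u=Z+V,\qquad V(t)=-\int_0^te^{\nu(t-s)\Delta}\Pi\dv F(s)\,ds,\qquad F=u\otimes u.
\end{equation}
It exists and is unique up to a possible blow-up time. Fix a non-integer $\beta$ with $\max\{0,H-1/2\}<\beta<H$, and an even integer $q\geq\gamma+4$. Set $\|u\|_*=\sup_{t\leq T}\|u(t)\|_{C^\beta}$. If the solution does not exist on all of $[0,T]$, set $\|u\|_*=\infty$ and $U=0$. We write $\Lambda\geq2$ for a known bound on the size of the problem, specified in Assumption~\ref{ass:1}. Functions on $\T^d$ are identified with periodic functions on $\R^d$.

To preserve incompressibility, we expand a potential of $V$. For a field $v$ of mean zero, $(\Pi v)_a=\sum_b\partial_b\Delta^{-1}(\partial_bv_a-\partial_av_b)$. Also, $-e^{\nu\tau\Delta}\Delta^{-1}=\nu\int_\tau^\infty e^{\nu\rho\Delta}d\rho$. Hence, with $\mathbf{e}_a$ the coordinate vectors,
\begin{equation}\label{eq:A}
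V=\sum_{a<b}\big(\partial_bA_{ab}\,\mathbf{e}_a-\partial_aA_{ab}\,\mathbf{e}_b\big),\qquad
A_{ab}(t)=\nu\int_0^\infty\!\!\int_{(t-\rho)_+}^te^{\nu\rho\Delta}\mathcal{D}_{ab}F(s)\,ds\,d\rho,
\end{equation}
where $\mathcal{D}_{ab}F=\sum_{a'}(\partial_b\partial_{a'}F_{aa'}-\partial_a\partial_{a'}F_{ba'})$.

\paragraph{Space.} Let $\psi$ be the tensor-product cardinal B-spline of order $q$. There is a finitely supported sequence $(\ell_e)_{e\in\Z^d}$ such that the operators
\[
Q_j\phi=\sum_{m\in\Z^d}\Big(\sum_e\ell_e\,\phi\big(2^{-j}(m+e)\big)\Big)\psi(2^j\cdot-m)
\]
reproduce polynomials of degree less than $q$ \citep[Chapter~4]{chui}. By the refinement equation for $\psi$, for $j\geq1$,
\[
Q_j\phi-Q_{j-1}\phi=\sum_{m\in\Z^d}\mathcal{L}_{j,m}(\phi)\,\psi(2^j\cdot-m).
\]
Here $\mathcal{L}_{j,m}$ is a linear combination, with uniformly bounded coefficients, of evaluations at the points $2^{-j}(m+e)$, where $e$ ranges over a fixed finite set $\mathsf{E}\subset\Z^d$. The translates of $\psi$ are linearly independent, so $\mathcal{L}_{j,m}$ annihilates polynomials of degree less than $q$. Let $\psi_{j,m}$ be the periodization of $\psi(2^j\cdot-m)$.

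\paragraph{Time.} Let $\varphi(t)=(1-|t-1|)_+$. For a continuous function $v$ with $v(0)=0$, the delayed interpolant $J_\delta v(t)=\sum_{n\geq1}v(n\delta)\varphi(t/\delta-n)$ converges to $v(t)$ as $\delta\to0$. Put $o_n=1$ for odd $n$ and $o_n=2$ for even $n$. Comparing values at the times $(n+1)\delta$ gives
\begin{equation}\label{eq:time}
J_\delta v(t)-J_{2\delta}v(t)=\sum_{n\geq1}\frac{v(n\delta)-v((n-o_n)\delta)}{o_n}\,\varphi(t/\delta-n).
\end{equation}
Each coefficient involves $v$ only up to the time at which its hat function starts.

\paragraph{Nodes.} A \emph{node} is a tuple of indices $c=(j,i,n,m,a,b,k)$, with $j,n,k\geq1$, $i\geq0$, $m\in\{0,\dots,2^j-1\}^d$ and $1\leq a<b\leq d$. We attach to it
\[
r=2^{-j},\qquad\delta=r^22^{-i},\qquad t_c=n\delta,\qquad x_c=rm,
\]
and let $\Cn$ be the set of nodes with $t_c<T$. The index $k$ plays no role until Section~\ref{sec:noise}. Define
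\[
B_c(t,x)=\varphi(t/\delta-n)\big(\partial_b\psi_{j,m}(x)\,\mathbf{e}_a-\partial_a\psi_{j,m}(x)\,\mathbf{e}_b\big).
\]
We say that $c$ \emph{covers} $(t,x)$ if $t_c<t<t_c+2\delta$ and $x$ is in the support of $\psi_{j,m}$. For each $(j,i,k)$, a point is covered by a bounded number of nodes.

Let $h_s$ be the kernel of $e^{s\Delta}$ on $\R^d$. Define the matrix $K_{c,\rho}(x)$ by
\[
\mathcal{L}_{j,m}\big(e^{\nu\rho\Delta}\mathcal{D}_{ab}F\big)=\int_{\R^d}\langle K_{c,\rho}(x),F(x)\rangle\,dx,
\]
so that its nonzero entries have the form $\pm\mathcal{L}_{j,m}(\partial\partial h_{\nu\rho}(\cdot-x))$. Put
\[
\vartheta_c(s,\rho)=\begin{cases}\mathbb{I}_{(t_c-\rho,t_c)}(s),&i=0,\\[2pt]
o_n^{-1}\big\{\mathbb{I}_{(t_c-\rho,t_c)}(s)-\mathbb{I}_{(t_c-\rho,t_c)}(s+o_n\delta)\big\},&i\geq1.\end{cases}
\]
Applying the two expansions to \eqref{eq:A} gives, when $\|u\|_*<\infty$ (Lemma~\ref{lem:series}),
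\begin{equation}\label{eq:V}
V=\sum_{c\in\Cn:\,k=1}v_cB_c,\qquad
v_c=\nu\int_0^\infty\!\!\int_0^{t_c}\!\!\int_{\R^d}\vartheta_c(s,\rho)\langle K_{c,\rho}(x),F(s,x)\rangle\,dx\,ds\,d\rho.
\end{equation}

\paragraph{Queries.} We estimate $v_c$ by importance sampling. A \emph{query} of $c$ is a random triple $\zeta=(\rho,s,x)$, drawn as follows:
\begin{enumerate}[(a),itemsep=0pt]
\item $\rho$ has density $\pi_c(\rho)=(5r^2)^{-1}\min\{(\rho/r^2)^{-3/4},(\rho/r^2)^{-2}\}$;
\item given $\rho$, the time $s$ is uniform on $\mathsf{T}_c(\rho)=\{s\in(0,t_c):\vartheta_c(s,\rho)\neq0\}$;
\item given $(\rho,s)$, the position $x$ has density $\pi_c(x|\rho)=|\mathsf{E}|^{-1}\sum_{e\in\mathsf{E}}h_{4\Lambda\rho}(x-x_c-re)$.
\end{enumerate}
Let $\mathcal{I}_c$ denote Lagrange interpolation of total degree at most $\lfloor\beta\rfloor$ at the positions $x_c+re$, with $e\in\mathbb{N}_0^d$ and $e_1+\dots+e_d\leq\lfloor\beta\rfloor$. The \emph{points} of the query are $(s,x)$ and these positions at time $s$. All of them are earlier than $t_c$. Define
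\begin{equation}\label{eq:wD}
D_c(\zeta;u)=\frac{F(s,x)-(\mathcal{I}_cF(s,\cdot))(x)}{(r+|x-x_c|)^\beta},\qquad
w_c(\zeta)=\frac{\nu\,|\mathsf{T}_c(\rho)|\,\vartheta_c(s,\rho)\,(r+|x-x_c|)^\beta}{\pi_c(\rho)\,\pi_c(x|\rho)}K_{c,\rho}(x).
\end{equation}
The matrix $D_c$ requires $u$ only at the points of the query, and $w_c$ is explicit. We show in Lemmata~\ref{lem:w} and \ref{lem:series} that $\langle w_c,D_c\rangle$ has mean $v_c$, that $|D_c|\leq C\|u\|_*^2$, and that
\begin{equation}\label{eq:wbound}
|w_c|+|\partial_\nu w_c|\leq\Lambda^{C_0}r^{2+\beta}2^{-3i/4}.
\end{equation}
The constant $C_0=C_0(d,\gamma,\beta,q)$ is fixed large enough for Lemmata~\ref{lem:w} and \ref{lem:noise} to hold.

\subsection{Decomposition of the noise}\label{sec:noise}
Assign to each node the amplitude
\[
\sigma_c=\Lambda^{-C_0}\frac{r^{H+1}2^{-i/2}}{j(i+1)k^2}.
\]
By Lemma~\ref{lem:noise}, we may take
\begin{equation}\label{eq:Z}
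Z=Z^\circ+\sum_{c\in\Cn}\sigma_c\xi_cB_c,
\end{equation}
where the $\xi_c$ are independent standard Gaussian variables and $Z^\circ$ is an independent continuous Gaussian field.

As $D_c$ has no deterministic bound, we divide its range among the nodes that differ only in $k$. The \emph{answer} to a query is
\begin{equation}\label{eq:eta}
\eta_c(\zeta;u)=\sigma_c^{-1}\langle w_c(\zeta),D_c(\zeta;u)\rangle\,\mathbb{I}\{k-1\leq|D_c(\zeta;u)|<k\}.
\end{equation}
For every field $u$, we have $|\eta_c|\leq\alpha_c/2$, where
\begin{equation}\label{eq:alpha}
\alpha_c=2k\Lambda^{C_0}r^{2+\beta}2^{-3i/4}\sigma_c^{-1}
=2\Lambda^{2C_0}k^3j(i+1)2^{-(1+\beta-H)j-i/4}\leq\Lambda^Ck^32^{-(i+j)/8}.
\end{equation}
The decay in $i$ and $j$ expresses that the noise dominates the nonlinear term at fine scales. Let $\bar\eta_c$ be the mean of $\eta_c(\zeta;u)$ over $\zeta$. Summing $\sigma_c\bar\eta_c$ over $k$ recovers $v_c$. Therefore, when $\|u\|_*<\infty$,
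\begin{equation}\label{eq:network}
u=Z^\circ+\sum_{c\in\Cn}\sigma_cX_cB_c,\qquad X_c=\xi_c+\bar\eta_c.
\end{equation}

\subsection{A hierarchy of approximations}\label{sec:hier}
Given the velocity before $t_c$, the variable $X_c$ has law $\mathcal{N}(\bar\eta_c,1)$. Algorithm~\ref{alg:gauss} samples this law from the answers to finitely many queries (Lemma~\ref{lem:gauss}). All of its randomness, including the list of queries, is drawn in advance and is called the \emph{seed}. A seed is \emph{active} if it contains a query. This has probability at most $C\alpha_c$. For an inactive seed the output does not depend on the answers.

\begin{algorithm}[H]
\caption{Gaussian sampler at node $c$}\label{alg:gauss}
Set $n_c=\lceil\alpha_c^2\rceil$ and $\alpha'=\alpha_c/\sqrt{n_c}$.

\textbf{Seed}: $\omega_c$ consists of $n_c$ independent lists. Each list is a sequence of independent rounds, ending with the first round that has no query. A round is drawn as follows.
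\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item[(1a)] Draw a proposal $\chi\in\R$ with density proportional to $\exp(-\chi^2/2+\alpha'|\chi|)$.
\item[(1b)] Draw a Poisson number, of mean $2\alpha'|\chi|$, of independent queries. Attach to each an independent uniform variable on $[0,1]$.
\end{enumerate}
\textbf{Evaluation}: given a function $\eta$ of the query with $|\eta|\leq\alpha_c/2$,
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item[(2a)] The \emph{coin} of a query $\zeta$ succeeds if its uniform variable is at most $\frac12(1+\sgn(\chi)\eta(\zeta)/\alpha_c)$.
\item[(2b)] In each list, select the proposal of the first round in which no coin fails.
\end{enumerate}
\textbf{Output}: $\Phi_c(\omega_c,\eta)$, the sum of the selected proposals divided by $\sqrt{n_c}$.
\end{algorithm}

Take independent seeds $(\omega_c)_{c\in\Cn}$, independent of $Z^\circ$. For $l\geq0$, let $\Cn_l=\{c\in\Cn:\max\{i,j,k\}\leq l\}$, and define
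\begin{equation}\label{eq:level}
u^l=Z^\circ+\sum_{c\in\Cn}\sigma_cX_c^lB_c,\qquad
X_c^l=\begin{cases}\Phi_c\big(\omega_c,\eta_c(\cdot\,;u^l)\big),&c\in\Cn_l,\\ \Phi_c(\omega_c,0),&c\notin\Cn_l.\end{cases}
\end{equation}
This is an explicit recursion in increasing order of $t_c$, because $\Cn_l$ is finite and the queries of $c$ precede $t_c$. The variables $\Phi_c(\omega_c,0)$ are independent standard Gaussians. In particular $u^0$ has the law of $Z$, as $\Cn_0$ is empty. All levels use the same seeds. We write
\[
U_l=(u^l(z_1),\dots,u^l(z_P)),\qquad p^l_\theta(y)=\E_\theta[g_\theta(y|U_l)],\qquad S_l(\theta)=\nabla_\theta\log p_\theta^l(y).
\]

\section{Score estimation}\label{sec:est}

\subsection{Unbiased estimation strategy}
We use the independent sum estimator of \citet{rheeglynn}, as do \citet{hhj}. Let $\widehat I_l(\theta)$, $l\geq0$, be independent with means $S_l(\theta)-S_{l-1}(\theta)$, where $S_{-1}=0$. Let $L$ be an independent random level, and set
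\begin{equation}\label{eq:Shat}
\widehat S(\theta)=\sum_{l=0}^L\frac{\widehat I_l(\theta)}{\mathcal{P}_l},\qquad\mathcal{P}_l=\Pb(L\geq l)=\exp\{-\log^2(1+l)\}.
\end{equation}
This tail decays faster than any power of $l$ and more slowly than any stretched exponential, so it does not have to be tuned to the model.

\subsection{Simulation of two successive levels}
The set $\Cn_l$ has exponentially many nodes, but few of them influence $U_l$. Algorithm~\ref{alg:levels} finds these by searching backwards from the observation points. The nodes outside $\Cn_l$ are combined with $Z^\circ$ into one Gaussian field, which is sampled only at the points found by the search.

\begin{algorithm}[H]
\caption{Coupled simulation of levels $l$ and $l-1$}\label{alg:levels}
Backward pass
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item[(1a)] Place $z_1,\dots,z_P$ in a queue.
\item[(1b)] While the queue is not empty, remove a point. For each $c\in\Cn_l$ that covers it and has no seed yet, draw $\omega_c$ and add the points of all its queries to the queue.
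\item[(1c)] Let $\Sn_l\subset(0,T]\times\T^d$ be the set of points that entered the queue.
\end{enumerate}
Forward pass
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item[(2a)] Draw a Gaussian vector $\Gamma$ indexed by $\Sn_l$, with mean $\mu$ and covariance
$\Sigma(z,z')=R(z,z')-\sum_{c\in\Cn_l}\sigma_c^2B_c(z)B_c(z')^*$.
\item[(2b)] (Fine run.) Visit $z\in\Sn_l$ in increasing order of time and set $u^l(z)=\Gamma(z)+\sum_{c\in\Cn_l}\sigma_cX_c^lB_c(z)$. When a covering node is first met, evaluate all its coins and compute $X_c^l$ from \eqref{eq:level}.
\item[(2c)] (Coarse run, if $l\geq1$.) Repeat (2b) with the same $\Gamma$ and seeds, using zero answers at the nodes of $\Cn_l\setminus\Cn_{l-1}$. This gives $u^{l-1}$ on $\Sn_l$.
\end{enumerate}
\textbf{Output}: $U_l$ and, if $l\geq1$, $U_{l-1}$.
\end{algorithm}

\subsection{Unbiased estimation of score increments}\label{sec:incr}
Call the seeds drawn in the backward pass, with the uniform variables of the coins removed, the \emph{skeleton}. Its law depends on $\Lambda$ but not on $\theta$. Given the skeleton, a run is determined by $\Gamma$ and by the outcomes of its coins, and these have an explicit joint density. For the fine run, define
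\begin{equation}\label{eq:G}
G_l=\nabla_\theta\log g_\theta(y|U_l)+\nabla_\theta\log\mathcal{N}(\Gamma;\mu_\theta,\Sigma_\theta)
+\sum_{\text{coins}}\nabla_\theta\log\Big(1\pm\frac{\sgn(\chi)\,\eta_c(\zeta;u^l)}{\alpha_c}\Big).
\end{equation}
The sign is positive for a success and negative for a failure. The gradients are taken with $\Gamma$ and the outcomes held fixed. This fixes the values of the field, so in the last sum the gradient acts only on $w_c$. Define $\widetilde G_l$ in the same way from the coarse run. It has the same Gaussian term.

We condition on the data by rejection. Let $\bar g$ be an upper bound for $g$. A \emph{trial} is one call of Algorithm~\ref{alg:levels} together with an independent uniform variable $\upsilon$. The fine run is accepted if $\upsilon\bar g\leq g_\theta(y|U_l)$, and the coarse run if $\upsilon\bar g\leq g_\theta(y|U_{l-1})$. In a sequence of independent trials, let $\tau$ and $\tilde\tau$ be the first trials at which the fine and the coarse run, respectively, are accepted. We set
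\begin{equation}\label{eq:I}
\widehat I_l(\theta)=G_l^{(\tau)}-\widetilde G_l^{(\tilde\tau)}\quad(l\geq1),\qquad\widehat I_0(\theta)=G_0^{(\tau)}.
\end{equation}
To summarize, one draws $L$, computes \eqref{eq:I} independently for $l=0,\dots,L$, and returns \eqref{eq:Shat}.

\section{Analysis}\label{sec:analysis}
We work with exact real numbers. Unit cost is charged for an arithmetic operation, a comparison, an elementary function, a uniform or Gaussian draw, and an evaluation of $R$ or $\partial_\nu R$. Evaluations of the observation density, the parametrization, their $\theta$-gradients and any test function also have unit cost. For a random variable $X$, write $\|X\|_p=\E[|X|^p]^{1/p}$.

\begin{remark}\label{rem:R}
The function $R$ involves only the linear equation, and it is a lattice sum of classical type. Let $\Psi_s=(\nabla\nabla^*-I_d\Delta)\sum_{m\in\Z^d}h_s(\cdot+m)$. The Gamma integral for $\lambda_\kappa^{-\gamma-2}$ shows that $R(z,z')$ is an explicit multiple of
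\[
\int_0^\infty\rho^{\gamma+1}\big(\Psi_{\rho+\nu|t-t'|}-\Psi_{\rho+\nu(t+t')}\big)(x-x')\,d\rho.
\]
The integrand is analytic in the right half-plane, of order $\rho^{H-1}$ at zero, and exponentially small at infinity. Thus $R$ is a one-dimensional integral of theta functions, for which Gaussian quadrature on dyadic intervals converges geometrically.
\end{remark}

\begin{assumption}\label{ass:1}
We have $d\geq2$ and $H>0$. The numbers $T$, $P$, $\nu$, $\nu^{-1}$, $\sigma$ and $\sigma^{-1}$ are positive and at most $\Lambda$, where $\Lambda\geq2$. The fields $u_0,f\in\mathsf{H}$ are trigonometric polynomials whose frequencies and Fourier coefficients are bounded by $\Lambda$.
\end{assumption}

\begin{assumption}\label{ass:2}
We have $d=2$, the set $\Theta$ is open, and:
\begin{enumerate}[(i),itemsep=0pt]
\item Assumption~\ref{ass:1} holds with the same $\Lambda$ for all $\theta\in\Theta$. The quantities $\nu$, $\sigma$ and the Fourier coefficients of $f$ are continuously differentiable in $\theta$, with bounded gradients. The exponent $\gamma$ and the field $u_0$ do not depend on $\theta$.
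\item The function $g_\theta(y|\cdot)$ is measurable, with $0<g_\theta(y|\cdot)\leq\bar g$ for a known $\bar g$. It is continuously differentiable in $\theta$ and, for every $p\geq1$,
\[
\sup_{\theta\in\Theta,\ x\in\R^{2P}}g_\theta(y|x)\,|\nabla_\theta\log g_\theta(y|x)|^p<\infty.
\]
\end{enumerate}
\end{assumption}

In the next two theorems, $C$ depends only on $(d,\gamma)$ and the choice of $(\beta,q)$, and $C_p$ depends also on $p$. The first holds in every dimension.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, the following hold for all $l\geq1$.
\begin{enumerate}[(i),itemsep=0pt]
\item The output of Algorithm~\ref{alg:levels} has the law of $(U_l,U_{l-1})$, and its cost satisfies $\|\mathrm{Cost}\|_p\leq C_p(\Lambda l)^C$ for every $p\geq1$.
\item The solution and all levels can be constructed on one probability space so that
\[
\Pb\big(U_l\neq U\text{ or }U_{l-1}\neq U\big)\leq\varepsilon_l:=\Pb\big(\|u\|_*^2>l/C\big)+(\Lambda l)^C2^{-l/8}.
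\]
\end{enumerate}
Consequently, for $M\geq1$ and $\varepsilon\in(0,1)$, one can sample $U$ with total variation error at most $\varepsilon+\Pb(\|u\|_*>M)$ at expected cost at most $(\Lambda M\log(e/\varepsilon))^C$.
\end{theorem}

In two dimensions no condition on the size of the solution is needed.

\begin{theorem}\label{thm:2d}
Under Assumption~\ref{ass:1} with $d=2$, and hence for any $\gamma>0$,
\[
\min\{1,\varepsilon_l\}\leq C\exp\big\{-(l/\Lambda^C)^{1/C}\big\},\qquad l\geq1.
\]
Consequently, for $\varepsilon\in(0,1)$, one can sample $U$ with total variation error at most $\varepsilon$ at expected cost at most $(\Lambda\log(e/\varepsilon))^C$.
\end{theorem}

Our result on the score is the following.

\begin{theorem}\label{thm:score}
Under Assumption~\ref{ass:2}, the likelihood $p_\theta(y)$ is continuously differentiable on $\Theta$, and the estimator \eqref{eq:Shat} satisfies $\E[\widehat S(\theta)]=S(\theta)$ for every $\theta\in\Theta$. For every $p\geq1$, both $\|\widehat S(\theta)\|_p$ and $\|\mathrm{Cost}(\widehat S(\theta))\|_p$ are finite, uniformly for $\theta$ in compact subsets of $\Theta$.
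\end{theorem}

The bounds in Theorem~\ref{thm:score} depend on the model and the data. In particular, the rejection step contributes a factor $\bar g/\inf_lp^l_\theta(y)$ to the cost, which is typically exponential in $P$.

\section{Applications}\label{sec:app}

\subsection{Expectations of the velocity}
When there is no conditioning on data, unbiased estimation has polynomial cost. The test function needs no continuity, so exceedance probabilities are included.

\begin{corollary}\label{cor:exp}
Under Assumption~\ref{ass:1} with $d=2$, let $\phi:\R^{2P}\to[-1,1]$ be measurable. There is an unbiased estimator $\widehat\phi$ of $\E[\phi(U)]$ with $\|\widehat\phi\|_p\leq C_p$ and $\|\mathrm{Cost}(\widehat\phi)\|_p\leq C_p\Lambda^C$ for every $p\geq1$. Averaging independent copies gives root mean square error at most $\varepsilon\in(0,1)$ at expected cost at most $\Lambda^C\varepsilon^{-2}$.
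\end{corollary}

\subsection{Velocity measurements with Gaussian errors}
Let $d=2$, let $u_0$ and $f$ be fixed trigonometric polynomials in $\mathsf{H}$, and let $y$ equal $U$ plus independent $\mathcal{N}(0,\varsigma^2)$ errors. Take $\theta=(\nu,\sigma,\varsigma)$ in an open set with compact closure in $(0,\infty)^3$. Then $\nabla_\theta\log g_\theta(y|x)$ grows quadratically in $x$, while $g_\theta(y|x)$ has Gaussian decay, so Assumption~\ref{ass:2} holds. Theorem~\ref{thm:score} therefore gives unbiased gradients for the joint estimation of the viscosity and the two noise levels.

\section{Limitations}\label{sec:lim}
The noise must be additive and must act at all small scales. Forcing of finitely many modes is not covered, nor is space-time white noise ($H=0$ when $d=2$). The sampler is not exact, because it cannot recognize the event on which its output equals $U$. In dimension three we prove no bound on $\Pb(\|u\|_*>M)$ and no result on the score.

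The results are complexity bounds in a real-number model. We have not optimized the exponents, which are large, analyzed rounding errors, or carried out numerical experiments. We also leave open whether the score can be estimated at a cost polynomial in the number of observations. Replacing rejection by the coupled conditional particle filters of \citet{hhj} is a natural approach to that question.

\appendix

\section{Theoretical analysis}

\subsection{Introduction and preliminaries}\label{app:prelim}
Section~\ref{app:rep} justifies the representations of Section~\ref{sec:rep}. Sections~\ref{app:alg}, \ref{app:2d} and \ref{app:score} prove Theorems~\ref{thm:main}, \ref{thm:2d} and \ref{thm:score}, respectively. Assumption~\ref{ass:1} is in force throughout. Before Section~\ref{app:score}, $C$ depends only on $(d,\gamma,\beta,q)$ and may increase from one occurrence to the next. Since $\Lambda\geq2$, constant factors can be absorbed into $\Lambda^C$.

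We use the standard smoothing estimates for the Oseen kernel \citep[Chapter~11]{lr}, in their periodic form. For $\tau>0$ and $0\leq s\leq s'<s+1$,
\begin{align}
\|e^{\tau\Delta}\Pi\dv F\|_{C^{s'}}&\leq C_{s,s'}\,\tau^{-(1+s'-s)/2}\|F\|_{C^s},\label{eq:oseen1}\\
\|e^{\tau\Delta}\Pi\dv F\|_{L^\infty}&\leq C\tau^{-3/4}\|F\|_{L^4}\qquad(d=2).\label{eq:oseen2}
\end{align}
By \eqref{eq:oseen1} with $s=s'=0$, Picard iteration gives a unique maximal continuous solution of \eqref{eq:mild}, which can end only through blow-up of its supremum norm. Its existence on $[0,t]$, and its values there, are measurable functions of $Z$ restricted to $[0,t]$.

Let $\widetilde Z=Z-\mu$. By \eqref{eq:R}, for an integer $0\leq n<H$ and $0<s<\min\{1,H-n\}$,
\begin{equation}\label{eq:incr}
\E|\nabla^n\widetilde Z(z)-\nabla^n\widetilde Z(z')|^2\leq C_s\Lambda^C\big(|t-t'|+|x-x'|^2\big)^s.
\end{equation}
Put $\varkappa=\min\{H,1\}/4$ and
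\[
\mathcal{Z}=\sup_{t\leq T}\|\widetilde Z(t)\|_{C^\beta}+\sup_{z\neq z'}\frac{|\widetilde Z(z)-\widetilde Z(z')|}{(|t-t'|+|x-x'|^2)^{\varkappa}}.
\]
Kolmogorov's criterion gives $\E[\mathcal{Z}]\leq\Lambda^C$. Fernique's inequality for Gaussian seminorms \citep[Section~2.8]{bogachev} then gives
\begin{equation}\label{eq:fernique}
\Pb(\mathcal{Z}>x)\leq2\exp(-x^2/\Lambda^C),\qquad x>0.
\end{equation}

\subsection{Results on the representation of the velocity}\label{app:rep}

\begin{lemma}\label{lem:w}
If $C_0$ is large enough, then \eqref{eq:wbound} holds for every node and every query.
\end{lemma}

\begin{proof}
For $n\in\{2,q+2\}$ and $\Lambda^{-1}\leq\nu\leq\Lambda$,
\begin{equation}\label{eq:heat}
|\nabla^nh_{\nu\rho}(x)|+|\partial_\nu\nabla^nh_{\nu\rho}(x)|\leq\Lambda^C\rho^{-(d+n)/2}e^{-|x|^2/(5\Lambda\rho)}.
\end{equation}
Write $\varrho=\rho/r^2$ and $x_e=x_c+re$. We claim that
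\begin{equation}\label{eq:K}
\big(|K_{c,\rho}(x)|+|\partial_\nu K_{c,\rho}(x)|\big)(r+|x-x_c|)^\beta\leq\Lambda^C\rho^{-1}r^\beta\min\{1,\varrho^{-2}\}\,\pi_c(x|\rho).
\end{equation}
Recall that $h_{4\Lambda\rho}(x)$ is proportional to $e^{-|x|^2/(16\Lambda\rho)}$.

Suppose that $\varrho\leq1$. We bound each point evaluation in $\mathcal{L}_{j,m}$ separately, by \eqref{eq:heat} with $n=2$. For the evaluation at $x_e$, we use $(r+|x-x_c|)^\beta\leq Cr^\beta(1+|x-x_e|/\sqrt\rho)^\beta$. The last factor is absorbed by the difference between the two Gaussian exponents, at the price of $\Lambda^C$. This gives \eqref{eq:K}.

Suppose that $\varrho>1$. As $\mathcal{L}_{j,m}$ annihilates polynomials of degree less than $q$, Taylor's theorem gives $|\mathcal{L}_{j,m}(\phi)|\leq Cr^q\sup_{|x'-x_c|\leq Cr}|\nabla^q\phi(x')|$. For such $x'$ and any $e\in\mathsf{E}$, we have $|x-x'|^2\geq|x-x_e|^2/2-C\rho$. Hence \eqref{eq:heat} with $n=q+2$ yields
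\[
|K_{c,\rho}(x)|+|\partial_\nu K_{c,\rho}(x)|\leq\Lambda^Cr^q\rho^{-(d+q+2)/2}e^{-|x-x_e|^2/(10\Lambda\rho)}.
\]
Also $(r+|x-x_c|)^\beta\leq C\rho^{\beta/2}(1+|x-x_e|/\sqrt\rho)^\beta$. The left side of \eqref{eq:K} is thus at most $\Lambda^C\rho^{-1}r^\beta\varrho^{(\beta-q)/2}\pi_c(x|\rho)$. Since $\beta<H\leq\gamma\leq q-4$, the claim follows.

Finally, $|\vartheta_c|\leq1$. Moreover $|\mathsf{T}_c(\rho)|\leq\rho$ if $i=0$, and $|\mathsf{T}_c(\rho)|\leq4\min\{\rho,\delta\}\leq4\rho\,(2^{-i}/\varrho)^{3/4}$ if $i\geq1$. In both cases,
\[
|\mathsf{T}_c(\rho)|\,\rho^{-1}\min\{1,\varrho^{-2}\}\leq20\,r^22^{-3i/4}\pi_c(\rho).
\]
The law of a query does not depend on $\nu$. Inserting the last bound and \eqref{eq:K} into \eqref{eq:wD} therefore proves \eqref{eq:wbound}.
\end{proof}

\begin{lemma}\label{lem:series}
Suppose that $\|u\|_*<\infty$. Then $|D_c(\zeta;u)|\leq C\|u\|_*^2$ for all $c$ and $\zeta$, and the mean of $\langle w_c(\zeta),D_c(\zeta;u)\rangle$ over $\zeta$ is $v_c$. The series \eqref{eq:V} converges absolutely to $V$ on $[0,T]\times\T^d$.
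\end{lemma}

\begin{proof}
We have $\|F(s)\|_{C^\beta}\leq C\|u\|_*^2$. Subtract from $F(s,\cdot)$ its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $x_c$, which $\mathcal{I}_c$ reproduces. The remainder is at most $C\|u\|_*^2|x-x_c|^\beta$ on $\R^d$. By scaling, the interpolant of the remainder is at most $C\|u\|_*^2r^\beta(1+|x-x_c|/r)^{\lfloor\beta\rfloor}$. This bounds $D_c$.

The operator $e^{\nu\rho\Delta}\mathcal{D}_{ab}$ does not raise the degree of a polynomial, so $K_{c,\rho}$ integrates polynomials of degree less than $q$ to zero. We may therefore replace $F$ by $F-\mathcal{I}_cF$ in the innermost integral in \eqref{eq:V}. The resulting triple integral is the mean of $\langle w_c,D_c\rangle$, which is bounded by Lemma~\ref{lem:w}. In particular $|v_c|\leq\Lambda^C\|u\|_*^2r^{2+\beta}2^{-3i/4}$. As $|B_c|\leq C/r$, and boundedly many nodes of each scale cover a point, the series converges absolutely.

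It remains to identify its sum. The integral defining $A_{ab}$ converges in $C^1(\T^d)$, uniformly in $t$. Indeed, the $C^1$ norm of the inner integral is $O(\rho\cdot\rho^{-3/2})$ as $\rho\to0$, and it decays exponentially as $\rho\to\infty$ because $\mathcal{D}_{ab}F$ has mean zero. Thus $t\mapsto A_{ab}(t)$ is continuous into $C^1$ and vanishes at $t=0$.

For periodic $\phi\in C^1$, the function $Q_0\phi$ is constant. Since $Q_j$ is local and reproduces affine functions,
\[
|\nabla(Q_j\phi-\phi)(x)|\leq Cr^{-1}\sup_{|x'-x|\leq Cr}|\phi(x')-\phi(x)-\nabla\phi(x)\cdot(x'-x)|\longrightarrow0
\]
as $j\to\infty$. Hence $\nabla A_{ab}(t)=\sum_{j\geq1}\sum_m\mathcal{L}_{j,m}(A_{ab}(t))\nabla\psi_{j,m}$. Expand the function $t\mapsto\mathcal{L}_{j,m}(A_{ab}(t))$ as its interpolant with step $r^2$ plus the differences \eqref{eq:time} with $\delta=r^22^{-i}$, $i\geq1$. By \eqref{eq:A}, the coefficients are the numbers $v_c$.
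\end{proof}

Let $\mathfrak{h}=L^2([0,T];\mathsf{H})$, and define
\[
\mathcal{K}\phi(t)=\sigma\int_0^te^{\nu(t-s)\Delta}(-\Delta)^{-\gamma/2}\phi(s)\,ds,\qquad\phi\in\mathfrak{h}.
\]
For a finitely supported family $\mathbf{a}=(\mathbf{a}_z)$ of vectors in $\R^d$, write $\mathbf{a}(v)=\sum_z\mathbf{a}_z\cdot v(z)$. Let $\mathcal{K}^*\mathbf{a}\in\mathfrak{h}$ represent the functional $\phi\mapsto\mathbf{a}(\mathcal{K}\phi)$, which is bounded because $H>0$. The It\^o isometry gives $\mathbf{a}^*R\mathbf{a}=\|\mathcal{K}^*\mathbf{a}\|_{\mathfrak{h}}^2$.

\begin{lemma}\label{lem:noise}
If $C_0$ is large enough, then $\sum_{c\in\Cn}\sigma_c^2\mathbf{a}(B_c)^2\leq\frac12\mathbf{a}^*R\mathbf{a}$ for every $\mathbf{a}$. The decomposition \eqref{eq:Z} holds in law, and its series converges absolutely and uniformly almost surely. The matrix $\Sigma$ in Algorithm~\ref{alg:levels} is positive definite and satisfies $R/2\preceq\Sigma\preceq R$ on $\Sn_l$.
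\end{lemma}

\begin{proof}
The field $B_c$ is divergence-free, has mean zero and vanishes at time zero. Hence $B_c=\mathcal{K}\phi_c$, where $\phi_c=\sigma^{-1}(-\Delta)^{\gamma/2}(\partial_t-\nu\Delta)B_c$. For real coefficients $(b_m)$,
\[
\Big\|\sum_mb_m\psi_{j,m}\Big\|_{W^{s,2}}^2\leq Cr^{d-2s}\sum_mb_m^2,\qquad0\leq s\leq q-1.
\]
For integer $s$ this follows from scaling and bounded overlap, and for other $s$ by interpolation. We use it with $s=\gamma+1$ and $s=\gamma+3$. At most two hat functions of a given step are nonzero at any time, and $\delta\leq r^2$. For a sum over nodes with fixed $(j,i,k)$, we obtain
\[
\Big\|\sum_cb_c\phi_c\Big\|_{\mathfrak{h}}^2\leq C\sigma^{-2}r^{d-2\gamma-2}\big(\delta^{-1}+\nu^2\delta r^{-4}\big)\sum_cb_c^2\leq\Lambda^Cr^{-2H-2}2^i\sum_cb_c^2.
\]
Now sum over $(j,i,k)$, using the triangle and Cauchy--Schwarz inequalities and the finiteness of $\sum(j(i+1)k^2)^{-2}$. For $C_0$ large, this gives $\|\sum_{c\in\Cn}b_c\sigma_c\phi_c\|_{\mathfrak{h}}^2\leq\frac12\sum_cb_c^2$. By duality, $\sum_c\sigma_c^2\langle\phi_c,\phi\rangle_{\mathfrak{h}}^2\leq\frac12\|\phi\|_{\mathfrak{h}}^2$ for all $\phi\in\mathfrak{h}$. The choice $\phi=\mathcal{K}^*\mathbf{a}$ proves the first assertion.

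It follows that $R-\sum_c\sigma_c^2B_cB_c^*$ is a covariance kernel dominated by $R$. By \eqref{eq:incr}, the Gaussian field $Z^\circ$ with this covariance and mean $\mu$ has a continuous version. There are at most $CT2^{(d+2)j+i}$ nodes with given $(j,i,k)$. By the Borel--Cantelli lemma, $|\xi_c|/\sqrt{i+j+\log k}$ is almost surely bounded in $c$. Since $\sigma_c|B_c|\leq Cr^H2^{-i/2}k^{-2}$, the series in \eqref{eq:Z} converges as claimed. Its right side is Gaussian with mean $\mu$ and covariance $R$.

The bounds on $\Sigma$ follow from the first assertion. Any values at finitely many distinct points of $(0,T]\times\T^d$ can be interpolated by a smooth divergence-free field of mean zero that vanishes at time zero. Such fields lie in the range of $\mathcal{K}$. Hence $\mathcal{K}^*\mathbf{a}\neq0$ whenever $\mathbf{a}\neq0$ is supported on $\Sn_l$, and $R$ is positive definite there.
\end{proof}

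\subsection{Results on the coupled simulation}\label{app:alg}
Let $N_c$ be the number of query points in the seed $\omega_c$, counted with multiplicity.

\begin{lemma}\label{lem:gauss}
Let $\eta$ be a measurable function with $|\eta|\leq\alpha_c/2$ and mean $\bar\eta$ under the law of a query. Then $\Phi_c(\omega_c,\eta)\sim\mathcal{N}(\bar\eta,1)$. Moreover, for some $\lambda_0>0$ depending only on $(d,\beta)$,
\[
\Pb(\omega_c\text{ is active})\leq C\alpha_c,\qquad\E[e^{\lambda_0N_c}]\leq\exp\{C(\alpha_c+\alpha_c^2)\}.
\]
\end{lemma}

\begin{proof}
Given $\chi$, the number of failed coins in a round is Poisson with mean $\alpha'|\chi|-\chi\bar\eta/\sqrt{n_c}$. A round with no query has no failure, so ending the list there does not affect the selection. By the rejection principle, the selected proposal has density proportional to $\exp(-\chi^2/2+\chi\bar\eta/\sqrt{n_c})$. It has law $\mathcal{N}(\bar\eta/\sqrt{n_c},1)$, and the first assertion follows.

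Let $N$ be the number of queries in one round. As $\alpha'\leq1$, we have $\Pb(N=0)\geq1/C$ and $\E[N]\leq C\alpha'$. For $0\leq\lambda\leq1$, we also have
\[
\E[e^{\lambda N}]-1=\E\big[\exp\{2\alpha'|\chi|(e^\lambda-1)\}\big]-1\leq C\alpha'\lambda.
\]
Summing a geometric series, the number of queries in one list has moment generating function
\[
\frac{\Pb(N=0)}{\Pb(N=0)-(\E[e^{\lambda N}]-1)}\leq1+C\alpha'
\]
when $\lambda$ is below a small absolute constant. There are $n_c$ lists, $n_c\alpha'\leq\alpha_c+\alpha_c^2$, and each query has a bounded number of points. This gives the exponential moment. If $\alpha_c\leq1$, there is one list, and the seed is active with probability at most $\E[N]\leq C\alpha_c$. If $\alpha_c>1$, that bound is trivial.
\end{proof}

Let $\mathsf{N}_l$ be the total number of entries placed in the queue in Algorithm~\ref{alg:levels}. Let $\mathsf{B}_l$ be the event that some point of $\Sn_l$ is covered by a node $c\in\Cn$ with $k\leq l$, $\max\{i,j\}\geq l$ and an active seed.

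\begin{lemma}\label{lem:clan}
For $l,n\geq1$,
\[
\Pb(\mathsf{N}_l>n)\leq\exp\{(\Lambda l)^C-\lambda_0n/2\},\qquad\Pb(\mathsf{B}_l)\leq(\Lambda l)^C2^{-l/8}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:alpha}, for every point $z$ and every $J\geq1$,
\begin{equation}\label{eq:sumalpha}
\sum_{\substack{c\text{ covers }z\\k\leq l,\ \max\{i,j\}\geq J}}(\alpha_c+\alpha_c^2)\leq(\Lambda l)^C2^{-J/8}.
\end{equation}
Choose $J$, with $2^J\leq(\Lambda l)^C$, so that this sum times the constant in Lemma~\ref{lem:gauss} is at most $\lambda_0/2$. Call a node of $\Cn_l$ \emph{large} if $\max\{i,j\}<J$, and \emph{small} otherwise. There are at most $(\Lambda l)^C$ large nodes, each with $\alpha_c\leq(\Lambda l)^C$.

We can only increase $\mathsf{N}_l$ by drawing the seeds of all large nodes at the start and placing their query points in the queue. The initial length $Y_0$ of this queue satisfies $\E[e^{\lambda_0Y_0}]\leq\exp\{(\Lambda l)^C\}$. Let $Y_n$ be the number of entries added at the $n$th removal, with $Y_n=0$ if the search has ended. These entries come from small nodes whose seeds have not been drawn before. By Lemma~\ref{lem:gauss} and the choice of $J$, the conditional expectation of $e^{\lambda_0Y_n}$ given the earlier steps is at most $e^{\lambda_0/2}$. If the total number of entries exceeds $n$, then $Y_0+\dots+Y_n>n$. Markov's inequality gives the first bound. In particular $\|\mathsf{N}_l\|_p\leq C_p(\Lambda l)^C$.

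For the second bound, run the original search. At each removal, reveal the seeds of all nodes of $\Cn$ that cover the point and are not yet revealed, but let only the nodes of $\Cn_l$ add to the queue. Whether an $n$th removal occurs, and which point is removed, is determined by the earlier steps. Given these, Lemma~\ref{lem:gauss} and \eqref{eq:sumalpha} with $J=l$ bound by $(\Lambda l)^C2^{-l/8}$ the probability of revealing an active seed with $k\leq l$ and $\max\{i,j\}\geq l$. Summing over $n$ multiplies this bound by $\E[\mathsf{N}_l]$.
\end{proof}

The next lemma links the hierarchy to the solution. We construct the seeds from the solution, so no stability estimate for \eqref{eq:ns} is needed.

\begin{lemma}\label{lem:couple}
The solution $u$, the field $Z^\circ$ and the seeds can be constructed on one probability space so that the following holds almost surely for every $l\geq2$. On the event
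\[
\Omega_l=\{\|u\|_*^2\leq l/C\}\setminus\mathsf{B}_l,
\]
we have $u^l=u^{l-1}=u$ on $\Sn_l$. Under Assumption~\ref{ass:2}, we also have $G_l=\widetilde G_l$ on $\Omega_l$.
\end{lemma}

\begin{proof}
\emph{Construction of the seeds.} Start from $Z^\circ$ and $(\xi_c)$, define $Z$ by \eqref{eq:Z}, and let $u$ solve \eqref{eq:mild}. Let $\eta_c=\eta_c(\cdot\,;u)$ if the solution exists on $[0,t_c]$, and $\eta_c=0$ otherwise. Put $X_c=\xi_c+\bar\eta_c$. Take further independent uniform variables $(\upsilon_c)$, and let
\[
\mathcal{G}_t=\sigma\big(Z^\circ,\ (\xi_c,\upsilon_c):t_c<t\big).
\]
Every $B_c$ vanishes up to time $t_c$, so the restriction $Z_{[0,t]}$ is $\mathcal{G}_t$-measurable. The function $\eta_c$ is determined by $Z_{[0,t_c]}$, and $(\xi_c,\upsilon_c)$ is independent of $\mathcal{G}_{t_c}$.

Let $\omega$ be an independent seed for $c$. By Lemma~\ref{lem:gauss}, the pairs $(Z_{[0,t_c]},X_c)$ and $(Z_{[0,t_c]},\Phi_c(\omega,\eta_c))$ have the same law. Use $\upsilon_c$ to sample from the conditional law of $\omega$ given the second pair, evaluated at the first pair \citep[Theorem~6.10]{kallenberg}. This gives a measurable function $\omega_c$ of $(Z_{[0,t_c]},\xi_c,\upsilon_c)$ that has the law of a seed, is independent of $Z_{[0,t_c]}$, and satisfies
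\begin{equation}\label{eq:transfer}
X_c=\Phi_c(\omega_c,\eta_c)\qquad\text{almost surely}.
\end{equation}
The conditional law of $\omega_c$ given $\mathcal{G}_{t_c}$ depends only on $Z_{[0,t_c]}$, so it is the law of a seed. Seeds of nodes with the same starting time $t$ are conditionally independent given $\mathcal{G}_t$, and they are $\mathcal{G}_{t'}$-measurable for every $t'>t$. For any finite family of nodes, conditioning successively on their starting times shows that their seeds are independent of each other and of $Z^\circ$. We can therefore define all levels by \eqref{eq:level} with these seeds.

\emph{Nodes outside $\Cn_{l-1}$.} By Lemma~\ref{lem:series}, we can choose the constant in $\Omega_l$ so that $|D_c(\zeta;u)|<l-1$ on this event, for all $c$ and $\zeta$. Work on $\Omega_l$, and let $c\notin\Cn_{l-1}$ cover a point of $\Sn_l$. If $k\geq l$, then $\eta_c=0$ by \eqref{eq:eta}. Otherwise $\max\{i,j\}\geq l$, and $\omega_c$ is inactive. In both cases \eqref{eq:transfer} gives
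\begin{equation}\label{eq:idle}
X_c=\Phi_c(\omega_c,0).
\end{equation}

\emph{Induction.} Let $l'\in\{l-1,l\}$ and $z\in\Sn_l$, and suppose that $u^{l'}=u$ at all earlier points of $\Sn_l$. Let $c$ cover $z$. If $c\in\Cn_{l'}$, its query points belong to $\Sn_l$ and precede $z$. The answers computed from $u^{l'}$ and from $u$ then agree, and $X_c^{l'}=X_c$ by \eqref{eq:transfer}. If $c\notin\Cn_{l'}$, then $X_c^{l'}=X_c$ by \eqref{eq:idle}. Comparing \eqref{eq:network} with \eqref{eq:level} gives $u^{l'}(z)=u(z)$. As $\Sn_l$ is finite, the first assertion follows.

For the second, the first two terms of \eqref{eq:G} agree between the runs, and so do the coins of the nodes in $\Cn_{l-1}$. Any other coin belongs to a node with $k=l$. For such a coin the indicator in \eqref{eq:eta} is zero, so it contributes zero in both runs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The field $Z^\circ+\sum_{c\notin\Cn_l}\sigma_c\Phi_c(\omega_c,0)B_c$ is independent of the seeds in $\Cn_l$. It is Gaussian, with mean $\mu$ and the covariance in Step (2a). If we take $\Gamma$ to be its restriction to $\Sn_l$, Steps (2b) and (2c) evaluate \eqref{eq:level} on $\Sn_l$ at levels $l$ and $l-1$. This identifies the law of the output.

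We turn to the cost. A point is covered by at most $Cl^3$ nodes of $\Cn_l$, which can be located by bisection. Each of them has at most $(\Lambda l)^C$ lists, and every round except the last of a list contains a query. So at most $(\Lambda l)^C\mathsf{N}_l$ rounds and queries are drawn. A proposal is obtained by drawing from $\mathcal{N}(\alpha',1)$ until the result is positive, and attaching a random sign. A Poisson variable $N$ costs $O(1+N)$, and reducing a position $x$ modulo one costs $O(\log(2+|x|))$. Each of these costs has $\mathbb{L}_p$-norm at most $C_p\Lambda$. By the Minkowski and Cauchy--Schwarz inequalities and the tail bound in Lemma~\ref{lem:clan}, their total has $\mathbb{L}_p$-norm at most $C_p(\Lambda l)^C$. The remaining work consists of searching and sorting lists, evaluating splines and answers, and forming and factorizing $\Sigma$. It takes at most $(\Lambda l\mathsf{N}_l)^C$ operations. This proves (i).

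Part (ii) follows from Lemmata~\ref{lem:clan} and \ref{lem:couple} when $l\geq2$, and it is trivial when $l=1$. For the last assertion, note that $(\Lambda l)^C2^{-l/8}\leq C2^{-l/16}$ when $l\geq\Lambda$. It suffices to take $l$ equal to a large constant multiple of $\Lambda+M^2+\log(e/\varepsilon)$, rounded up.
\end{proof}

\subsection{Results in two dimensions}\label{app:2d}
We need a bound on the solution that is polynomial in the size of the noise, including for rough noise that injects infinite energy. The first step of the proof is the usual subtraction of a damped Stokes solution. The second compares $u$ with a solution nudged towards it, a device familiar from data assimilation \citep{aot}.

\begin{lemma}\label{lem:apriori}
If $d=2$, then almost surely the solution exists on $[0,T]$ and $\|u\|_*\leq(\Lambda(1+\mathcal{Z}))^C$.
\end{lemma}

\begin{proof}
Put $\mathsf{K}=\Lambda(1+\mathcal{Z})\geq2$. We argue pathwise on an arbitrary compact interval of existence. For $\lambda\geq1$, let
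\[
Z^\lambda(t)=\widetilde Z(t)-\lambda\int_0^te^{(\nu\Delta-\lambda)(t-s)}\widetilde Z(s)\,ds
=\lambda\int_0^\infty e^{-\lambda\tau}\big\{\widetilde Z(t)-e^{\nu\tau\Delta}\widetilde Z((t-\tau)_+)\big\}d\tau.
\]
The first expression gives $(\partial_t-\nu\Delta)(Z^\lambda-\widetilde Z)=-\lambda Z^\lambda$. The second gives, for a constant $C_1$,
\[
\sup_t\|Z^\lambda(t)\|_{L^\infty}\leq\epsilon:=\mathsf{K}^{C_1}\lambda^{-\varkappa}.
\]
Note that $\lambda\epsilon\geq1$.

\emph{Energy.} The field $v=u-Z^\lambda$ starts from $u_0$ and satisfies
\begin{equation}\label{eq:v1}
\partial_tv=\nu\Delta v-\Pi\dv(u\otimes u)+\lambda Z^\lambda+f.
\end{equation}
As $u$ is bounded, the energy identity for this heat equation is valid. Since $\dv u=0$, we have $\int\sum_{a,b}v_au_b\partial_bv_a=0$. The nonlinear term therefore contributes at most $\epsilon\|u\|_{L^2}\|\nabla v\|_{L^2}$, and
\[
\frac{d}{dt}\|v\|_{L^2}^2\leq\frac{\epsilon^2}{2\nu}\big(\|v\|_{L^2}+\epsilon\big)^2+\Lambda^{-1}\|v\|_{L^2}^2+\Lambda\big(\lambda\epsilon+\|f\|_{L^2}\big)^2.
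\]
Choose $\lambda\leq\mathsf{K}^C$ so that $\epsilon=1/\Lambda$. Then $\epsilon^2T/\nu\leq1$, and Gr\"onwall's inequality gives $\sup_t\|u(t)\|_{L^2}+2\leq\mathcal{E}$, where $\mathcal{E}=\mathsf{K}^C$.

\emph{Enstrophy.} Now let $\lambda$ be any number for which $\epsilon\leq1$. The constants below do not depend on it. Redefine $v$ as the solution of
\begin{equation}\label{eq:v2}
\partial_tv=\nu\Delta v-\Pi\dv(v\otimes v)+f+\lambda(u-v),\qquad v(0)=u_0.
\end{equation}
This is a damped two-dimensional Navier--Stokes equation with a bounded force. It has a unique strong solution, which is continuous into $W^{1,2}$ and square integrable into $W^{2,2}$. On the torus, the nonlinear term is orthogonal to $\Delta v$ \citep{temam}. Put $\tilde v=u-v$. Subtracting \eqref{eq:v2} from \eqref{eq:v1} gives
\begin{equation}\label{eq:vt}
\tilde v(t)=Z^\lambda(t)-\int_0^te^{(\nu\Delta-\lambda)(t-s)}\Pi\dv(\tilde v\otimes u+v\otimes\tilde v)(s)\,ds.
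\end{equation}
By \eqref{eq:oseen2} and the embedding $W^{1,2}\subset L^8$, the field $\tilde v$ is continuous in the supremum norm. It vanishes at time zero.

Consider times up to the first at which $\|\tilde v\|_{L^\infty}=2\epsilon$. There $\|v\|_{L^2}\leq\mathcal{E}$, and so $\|\nabla v\|_{L^2}^2\leq\mathcal{E}\|\Delta v\|_{L^2}$. Testing \eqref{eq:v2} against $-\Delta v$ yields
\[
\frac{d}{dt}\|\nabla v\|_{L^2}^2\leq-\nu\mathcal{E}^{-2}\|\nabla v\|_{L^2}^4+\nu^{-1}\big(\|f\|_{L^2}+2\lambda\epsilon\big)^2.
\]
Consequently,
\begin{equation}\label{eq:enst}
\|\nabla v\|_{L^2}^2\leq\max\big\{\|\nabla u_0\|_{L^2}^2,\ \mathcal{E}\nu^{-1}(\|f\|_{L^2}+2\lambda\epsilon)\big\}\leq\mathsf{K}^C\lambda\epsilon.
\end{equation}
Ladyzhenskaya's inequality $\|v\|_{L^4}^2\leq C\|v\|_{L^2}\|\nabla v\|_{L^2}$ gives $\|u\|_{L^4}+\|v\|_{L^4}\leq\mathsf{K}^C(\lambda\epsilon)^{1/4}$. By \eqref{eq:oseen2} and \eqref{eq:vt},
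\[
\|\tilde v\|_{L^\infty}\leq\epsilon+\mathsf{K}^C\epsilon\,(\lambda\epsilon)^{1/4}\int_0^\infty e^{-\lambda\tau}\tau^{-3/4}d\tau\leq\epsilon+\mathsf{K}^{C_2}\epsilon^{5/4},
\]
for a constant $C_2$, since the powers of $\lambda$ cancel. Choose $\lambda\leq\mathsf{K}^C$ so that $\mathsf{K}^{C_2}\epsilon^{1/4}=1/2$. Then $\|\tilde v\|_{L^\infty}\leq3\epsilon/2$, so the value $2\epsilon$ is never reached, and \eqref{eq:enst} holds on the whole interval.

\emph{Regularity.} We now have $\|u\|_{L^8}\leq2\epsilon+C\|\nabla v\|_{L^2}\leq\mathsf{K}^C$. Inserting this into \eqref{eq:mild} and using \eqref{eq:oseen2} gives $\|u\|_{L^\infty}\leq\mathsf{K}^C$, which excludes blow-up. By \eqref{eq:oseen1}, for $0\leq s\leq s'\leq\min\{\beta,s+1/2\}$,
\[
\sup_t\|u(t)\|_{C^{s'}}\leq C_{s,s'}\mathsf{K}^C\big(1+\sup_t\|u(t)\|_{C^s}^2\big).
\]
A fixed number of applications, starting from $s=0$, reaches $s'=\beta$.
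\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2d}]
By Lemma~\ref{lem:apriori} and \eqref{eq:fernique}, the first term of $\varepsilon_l$ is at most $C\exp\{-(l/\Lambda^C)^{1/C}\}$. The second is at most $C2^{-l/16}$ when $l\geq\Lambda$. When $l<\Lambda$, the asserted bound is trivial. The last statement follows from Theorem~\ref{thm:main} with $l=\lceil(\Lambda\log(e/\varepsilon))^C\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
With $C$ as in Theorem~\ref{thm:2d}, put $l_0=\lceil\Lambda^{2C}\rceil$. For $l=l_0+n$, we have $l/\Lambda^C\geq\sqrt l\geq\sqrt n$, and hence $\Pb(U_l\neq U_{l-1})\leq C\exp(-n^{1/(2C)})$. With $L$ as in \eqref{eq:Shat}, set
\[
\widehat\phi=\phi(U_{l_0})+\sum_{n=1}^L\mathcal{P}_n^{-1}\big\{\phi(U_{l_0+n})-\phi(U_{l_0+n-1})\big\},
\]
using an independent call of Algorithm~\ref{alg:levels} for each term. By Minkowski's inequality,
\[
\|\widehat\phi\|_p\leq1+C\sum_{n\geq1}\mathcal{P}_n^{-1}\exp\big(-n^{1/(2C)}/p\big)\leq C_p.
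\]
The expectations telescope to $\lim_l\E[\phi(U_l)]=\E[\phi(U)]$. The cost has $\mathbb{L}_p$-norm at most $C_p\sum_{n\geq0}\mathcal{P}_n^{1/p}(\Lambda(l_0+n))^C$, which is at most $C_p\Lambda^C$ after enlarging the constants.
\end{proof}

\subsection{Results associated to score estimation}\label{app:score}
Assumption~\ref{ass:2} now holds. Constants may depend on $\Lambda$, the data and the bounds in that assumption, but not on $l$ or $\theta$.

\begin{lemma}\label{lem:fisher}
For $l\geq0$, the function $\theta\mapsto p_\theta^l(y)$ is continuously differentiable, and for every $p\geq1$,
\[
\nabla_\theta p_\theta^l(y)=\E_\theta[g_\theta(y|U_l)G_l],\qquad\E_\theta[g_\theta(y|U_l)|G_l|^p]^{1/p}\leq C_p(1+l)^C.
\]
For $l\geq1$, the same holds with $(p_\theta^{l-1},U_{l-1},\widetilde G_l)$ in place of $(p_\theta^l,U_l,G_l)$.
\end{lemma}

\begin{proof}
Let $\partial$ denote the derivative in one coordinate of $\theta$. On the Fourier mode $\kappa$, the operator $\mathcal{K}$ is convolution in time with $\sigma\lambda_\kappa^{-\gamma/2}e^{-\nu\lambda_\kappa t}$. Hence $\partial\mathcal{K}=\mathcal{K}\mathcal{M}$, where $\mathcal{M}$ acts on this mode as $\partial\sigma/\sigma$ times the identity, minus $\partial\nu$ times convolution with $\lambda_\kappa e^{-\nu\lambda_\kappa t}$. Young's inequality gives $\|\mathcal{M}\|\leq|\partial\sigma|/\sigma+|\partial\nu|/\nu\leq C$ on $\mathfrak{h}$. The series \eqref{eq:R} can be differentiated term by term, and $\sigma_c$ and $B_c$ do not depend on $\theta$. By Lemma~\ref{lem:noise}, for $\mathbf{a}$ supported on $\Sn_l$,
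\[
|\mathbf{a}^*(\partial\Sigma)\mathbf{a}|=2|\langle\mathcal{M}^*\mathcal{K}^*\mathbf{a},\mathcal{K}^*\mathbf{a}\rangle_{\mathfrak{h}}|\leq C\,\mathbf{a}^*\Sigma\mathbf{a}.
\]
The field $\partial\mu$ vanishes at time zero and satisfies $(\partial_t-\nu\Delta)\partial\mu=(\partial\nu)\Delta\mu+\partial f$. The right side is a trigonometric polynomial with bounded degree and coefficients. Thus $\partial\mu=\mathcal{K}\phi$ with $\|\phi\|_{\mathfrak{h}}\leq C$, and $\mathbf{a}(\partial\mu)^2\leq C\,\mathbf{a}^*\Sigma\mathbf{a}$.

It follows that the matrix $\mathbf{Q}=\Sigma^{-1/2}(\partial\Sigma)\Sigma^{-1/2}$ has bounded operator norm, and that the vector $\mathbf{m}=\Sigma^{-1/2}\partial\mu$ is bounded, however close together the points of $\Sn_l$ are. Given the skeleton, $\mathbf{x}=\Sigma^{-1/2}(\Gamma-\mu)$ is a standard Gaussian vector of dimension at most $2\mathsf{N}_l$, and
\[
|\partial\log\mathcal{N}(\Gamma;\mu,\Sigma)|=\big|\mathbf{m}\cdot\mathbf{x}+\tfrac12(\mathbf{x}^*\mathbf{Q}\mathbf{x}-\operatorname{tr}\mathbf{Q})\big|\leq C(\mathsf{N}_l+|\mathbf{x}|^2).
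\]
There are at most $\mathsf{N}_l$ coins. Each has a success probability in $[1/4,3/4]$, whose derivative is bounded by \eqref{eq:wbound} and \eqref{eq:alpha}. Together with Assumption~\ref{ass:2}(ii), this gives
\begin{equation}\label{eq:cond}
\E_\theta\big[g_\theta(y|U_l)|G_l|^p\,\big|\,\text{skeleton}\big]\leq C_p\mathsf{N}_l^p.
\end{equation}
The moment bound follows from Lemma~\ref{lem:clan}, or from $\mathsf{N}_0=P$ when $l=0$.

Given the skeleton, the expectation of $g_\theta(y|U_l)$ is a finite sum, over the outcomes of the coins, of integrals over $\Gamma$. Each integrand is the product of $g_\theta(y|U_l)$, a nondegenerate Gaussian density, and the successive conditional probabilities of the outcomes. The values of the field are functions of $\Gamma$ and the outcomes that do not involve $\theta$. So the integrand is continuously differentiable in $\theta$, with logarithmic gradient $G_l$. Locally in $\theta$, its gradient is dominated by a polynomial times a Gaussian density. We may therefore differentiate under the integral.

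By \eqref{eq:cond}, the resulting gradient is at most $C\mathsf{N}_l$, uniformly in $\theta$. The law of the skeleton does not depend on $\theta$, and dominated convergence gives the formula for $\nabla_\theta p_\theta^l(y)$ and its continuity. The argument for the coarse run is the same, with some coins having success probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Call a trial at level $l\geq1$ \emph{discordant} if $(U_l,G_l)\neq(U_{l-1},\widetilde G_l)$. By Lemmata~\ref{lem:clan} and \ref{lem:couple} and Theorem~\ref{thm:2d}, this has probability at most $\bar\varepsilon_l=C\exp(-l^{1/C}/C)$, uniformly in $\theta$. The same bound holds for $\Pb(U_l\neq U)$. By Lemma~\ref{lem:fisher} and the Cauchy--Schwarz inequality,
\[
|p_\theta^l(y)-p_\theta(y)|\leq\bar g\,\bar\varepsilon_l,\qquad|\nabla_\theta p_\theta^l(y)-\nabla_\theta p_\theta^{l-1}(y)|\leq C(1+l)^C\bar\varepsilon_l^{1/2}.
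\]
Thus $p^l_\theta(y)$ and its gradient converge uniformly on $\Theta$. It follows that $p_\theta(y)$ is continuously differentiable. As $p_\theta(y)>0$, we also have $S_l(\theta)\to S(\theta)$.

Fix a compact subset of $\Theta$, on which the constants may now depend. The functions $p_\theta^l(y)$ are positive and continuous, and converge uniformly to a positive continuous function. Hence the acceptance probabilities $p_\theta^l(y)/\bar g$ have a lower bound $a_*>0$, uniformly in $l$ and on this set. By the rejection principle and Lemma~\ref{lem:fisher},
\[
\E[G_l^{(\tau)}]=\frac{\E_\theta[g_\theta(y|U_l)G_l]}{p_\theta^l(y)}=S_l(\theta),\qquad\|G_l^{(\tau)}\|_p\leq C_p(1+l)^C.
\]
Likewise, $\widetilde G_l^{(\tilde\tau)}$ has mean $S_{l-1}(\theta)$ and obeys the same bound. So $\E[\widehat I_l(\theta)]=S_l(\theta)-S_{l-1}(\theta)$.

Let $l\geq1$. If none of the first $\tau$ trials is discordant, then $\tilde\tau=\tau$ and $\widehat I_l(\theta)=0$. The event $\{\tau\geq n\}$ is independent of the $n$th trial, so
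\[
\Pb(\widehat I_l(\theta)\neq0)\leq\bar\varepsilon_l\,\E[\tau]\leq\bar\varepsilon_l/a_*.
\]
By the Cauchy--Schwarz inequality, $\|\widehat I_l(\theta)\|_p\leq C_p(1+l)^C\bar\varepsilon_l^{1/(2p)}$. Therefore
\[
\|\widehat S(\theta)\|_p\leq\sum_{l\geq0}e^{\log^2(1+l)}\|\widehat I_l(\theta)\|_p\leq C_p.
\]
The case $p=1$ justifies exchanging sum and expectation, which gives $\E[\widehat S(\theta)]=\lim_lS_l(\theta)=S(\theta)$.

Finally, computing \eqref{eq:G} takes a number of operations polynomial in $l$ and $\mathsf{N}_l$. The cost of one trial thus has $\mathbb{L}_p$-norm at most $C_p(1+l)^C$. The $n$th trial is needed with probability at most $2(1-a_*)^{n-1}$, and this event is independent of its cost. By Minkowski's inequality,
\[
\|\mathrm{Cost}(\widehat S(\theta))\|_p\leq C_p\sum_{l\geq0}\mathcal{P}_l^{1/p}(1+l)^C\sum_{n\geq1}(1-a_*)^{(n-1)/p}\leq C_p/a_*.\qedhere
\]
\end{proof}

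\end{document}
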